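# Uncertainty in Oracle Rankings: The Cost of Precision Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle who knows the distribution of unit-level effects can attach a probability to the claim that a unit outranks its rivals, or that it belongs to the top third. This paper determines how accurately such probabilities can be inferred in the heteroskedastic Gaussian model of Petrou-Zeniou (2026). Effects have bounded support, their conditional densities are bounded above and below, and the true distribution is smooth and interior to the model. Let $k_n=\log n/\log\log n$. If effects are known to be independent of standard errors, the shortest honest intervals have length of order $k_n^{-2}$ outside degenerate cases, and I find both endpoints exactly. If Hölder dependence is allowed, however smooth and however small its fixed bound, the order becomes $k_n^{-1}$. For comparisons with rivals, this requires that their standard errors differ from the unit's own. I give closed-form constants under dependence that are sharp as the Hölder bound grows. In both settings, $F$-localization attains the lower bound to first order. For threshold probabilities at a precision-independent distribution, it also improves on the minimax step-down procedure, by a factor that can be arbitrarily large.

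## 1 Introduction

Compound decisions often turn on ranks. A family wants the best school in its choice set, a regulator wants to grade one firm below another, and a housing authority wants tracts that truly lie in the top third. An oracle who knows the effect distribution answers such questions with posterior rank probabilities (Laird and Louis 1989; Henderson and Newton 2016; Gu and Koenker 2023; Kline, Rose and Walters 2024). The econometrician has to learn these probabilities from noisy estimates.

Petrou-Zeniou (2026), henceforth PZ, develops simultaneous confidence bands for the oracle's conditional means. A central feature of that work is that effects may depend nonparametrically on standard errors, the *precision dependence* of Chen (2022). PZ also points beyond conditional means. Its Example 2.3 extends the methods to posterior probabilities, and its Appendix E tabulates lower confidence bounds for the probability that one tract outranks another. No theory is given for the length of such intervals. This paper asks how short they can be, and how much of their length is due to precision dependence.

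I obtain three results, all at smooth interior distributions in a class of bounded densities of the kind PZ assumes. Write $k_n=\log n/\log\log n$.

First, allowing precision dependence replaces the best attainable length by its square root. Under precision independence the optimal length for a rank probability has order $k_n^{-2}$, apart from degenerate cases. With any positive Hölder bound it has order $k_n^{-1}$, provided the unit's standard error differs from those of any rivals to which it is compared. Additional derivatives do not help, and the loss occurs even if the true distribution is precision independent. The constants are explicit under independence. Under dependence I give explicit upper bounds that become sharp as the Hölder bound grows.

Second, the $F$-localization of Ignatiadis and Wager (2022), which serves as the conservative benchmark in PZ, is first-order optimal for these probabilities. The lower bounds require only marginal coverage of one probability, whereas $F$-localization covers every feature of the distribution at once. To first order, nothing is gained by focusing power.

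Third, for the threshold probabilities of PZ's Example 2.3, the comparison found in PZ's applications to conditional means is reversed. At a precision-independent distribution, the step-down procedure with minimax statistics is longer than $F$-localization by at least an explicit factor, whatever its critical values.

The mechanism is as follows. The data reveal about $k_n$ moments of each conditional distribution, so they cannot rule out that effects are bunched into clumps at spacing $1/k_n$. Under independence all units share the same clumps, and the first-order effect on ranks cancels. Under dependence, the clumps at one standard error can sit just above those at another, which settles close comparisons in one unit's favor.

Logarithmic rates are familiar in Gaussian deconvolution (Carroll and Hall 1988). They are known for nonsmooth linear functionals (Butucea and Comte 2009; Pensky 2017), and hence for local false sign rates, as Ignatiadis and Wager (2022) discuss. Xie (2026) establishes them for posterior quantiles under homoskedasticity. Rank probabilities behave differently, because their leading terms come from interactions between perturbations. I know of no earlier optimal lengths for them, with or without precision dependence.

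The proofs borrow from two literatures. Moment matching and unbiased estimation of polynomials follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the passage from indistinguishable distributions to interval length follows Low (1997). The constants rest on Hörmander's (1954) asymmetric form of Bohr's inequality and on rearrangement comparisons of the type developed by Korneichuk and Babenko (see Korneichuk 1991). I prove the version needed here in Lemma A.1 and claim no novelty for that lemma.

Section 2 describes the model and the two rank probabilities. Section 3 states the bounds, Section 4 treats the step-down procedure, and Section 5 concludes. All proofs are in the appendices.

## 2 Setup, Notation, and Motivating Examples

The econometrician observes $(\hat\theta_i,\sigma_i)$ for $i=1,\dots,n$, where
$$
\hat\theta_i\mid\theta_i,\sigma_i\overset{ind}{\sim}\mathcal N(\theta_i,\sigma_i^2),\qquad(\theta_i,\sigma_i)\overset{iid}{\sim}G .
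$$
Effects lie in $\Theta=[-1,1]$. Standard errors lie in $\mathcal S=[\underline s,\bar s]$, with $0<\underline s<\bar s$, and have a known density $\nu$ bounded away from zero and infinity. Let $q_s(\theta)$ be the conditional density of $\theta$ given $\sigma=s$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. Write $f_G$ and $F_G$ for the density and distribution function of $(\hat\theta,\sigma)$. Integrals without limits are over $\Theta$.

Fix $0<c<1/2<C<\infty$. For $B>0$, write $B=l+\zeta$ with $l$ an integer and $\zeta\in(0,1]$. For a function $v$ on $\mathcal S$, let $[v]_B$ be the largest of the sup norms of $v',\dots,v^{(l)}$ and the $\zeta$-Hölder constant of $v^{(l)}$. Define the convex class
$$
\mathcal G(B,M)=\{G:\ c\le q_s(\theta)\le C\ \text{ and }\ [s\mapsto q_s(\theta)]_B\le M\ \text{ for all }\theta,s\}.
$$
The case $M=0$ is precision independence. For uniform $\nu$ and $B>9$, the class satisfies Assumption D.1 of PZ, up to relabeling constants.

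Call $G\in\mathcal G(B,M)$ **regular** if $q$ is $C^\infty$ on $\Theta\times\mathcal S$, if $c<q<C$, and if, when $M>0$, $\sup_\theta[s\mapsto q_s(\theta)]_B<M$. Regularity restricts only the distribution at which length is evaluated. Coverage is required on the whole class.

Fix potential realizations $(t_i,s_i)\in\mathbb R\times\mathcal S$ of $(\hat\theta_i,\sigma_i)$ for a unit $0$ and rivals $1,\dots,r$. The normalized likelihoods and the oracle's posterior distribution functions are
$$
a_i(\theta)=\frac{\varphi_{s_i}(t_i-\theta)}{\int\varphi_{s_i}(t_i-\cdot)\,q_{s_i}},\qquad A_i(\theta)=\int_{-1}^\theta a_iq_{s_i}.
$$

**Example 2.1 (Rank in a list).** For $1\le m\le r$, let $\beta_G$ be the posterior probability that unit $0$ is among the best $m$ of the $r+1$ units. The case $m=1$ concerns the best school in a choice set, and $m=r=1$ is a pairwise comparison. Let $\Pi(x_1,\dots,x_r)$ be the probability that fewer than $m$ of $r$ independent events, with probabilities $1-x_j$, occur. Then
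$$
\beta_G=\int a_0q_{s_0}\,\Pi(A_1,\dots,A_r).
$$
Put $J_j=(\partial_j\Pi)(A_1,\dots,A_r)$. This is the probability that rival $j$ is pivotal when $\theta_0=\theta$, and it is positive on $(-1,1)$. ∎

**Example 2.2 (Rank in the population).** Let $Q$ be the $2/3$ quantile of the marginal density $\bar q=\int_{\mathcal S}q_s\,\nu(s)ds$. The posterior probability that unit $0$ lies in the top third is
$$
\tau_G=\int_Q^1a_0q_{s_0}.
$$
This links the two oracles discussed in PZ. It is the probability, according to the oracle who knows $G$, that the fully informed oracle would select the unit from a large population. ∎

Let $\psi$ denote either probability. A confidence set $\widehat{CS}$ is **honest** if
$$
\liminf_{n\to\infty}\ \inf_{G\in\mathcal G(B,M)}P_G(\psi_G\in\widehat{CS})\ge1-\alpha .
$$
Any uniformly valid simultaneous band gives an honest set.

The $F$-localization interval $\widehat{CS}^{floc}$ is defined as in Appendix B of PZ. It is the closed interval spanned by $\psi_{\tilde G}$ over all $\tilde G\in\mathcal G(B,M)$ with
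$$
\|F_{\tilde G}-\hat F_n\|_\infty\le\sqrt{\log(2(n+1)/\alpha)/(2n)},\tag{1}
$$
where $\hat F_n$ is the empirical distribution function. Since $\|\hat F_n-F_G\|_\infty=O_P(n^{-1/2})$ uniformly in $G$ (Kiefer 1961), the true distribution satisfies (1) with probability tending to one, uniformly over the class.

## 3 Limits to Inference on Rank Probabilities

### 3.1 Optimality of $F$-localization

**Theorem 3.1.** *Let $B>0$ and $M\ge0$, let $G$ be regular in $\mathcal G(B,M)$, and let $\psi\in\{\beta,\tau\}$. Put $\kappa=2$ if $M=0$ and $\kappa=1$ if $M>0$. There are bounded nonrandom sequences $\underline w_n\le0\le\bar w_n$ with the following properties.*

*(i) For every honest $\widehat{CS}$ and every $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\underline w_n+\varepsilon\le x\le\bar w_n-\varepsilon}P_G\big(\psi_G+xk_n^{-\kappa}\in\widehat{CS}\big)\ge1-\alpha .
$$

*(ii) Under $G$, the endpoints of $k_n^\kappa(\widehat{CS}^{floc}-\psi_G)$ are $\underline w_n+o_P(1)$ and $\bar w_n+o_P(1)$.*

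To first order, therefore, no honest procedure has power above $\alpha$ against a value that $F$-localization retains. This includes procedures that exploit shape restrictions or are tailored to the true $G$.

Integrating (i) over $x$ shows that the expected Lebesgue measure of any honest set is at least $\{(1-\alpha)(\bar w_n-\underline w_n)-o(1)\}k_n^{-\kappa}$. The factor $1-\alpha$ reflects the freedom to report an empty set with probability $\alpha$.

The next two theorems evaluate the endpoints, using
$$
\rho(\theta)=\sqrt{1-\theta^2},\qquad h_s(\theta)=\frac{(q_s(\theta)-c)(C-q_s(\theta))}{C-c},\qquad p_s(\theta)=\frac{q_s(\theta)-c}{C-c}.
$$
The subscript $s$ is dropped when $G$ is precision independent.

### 3.2 Precision Independence

Define $W=\sum_{j=1}^rJ_j\,(a_0'a_j-a_0a_j')$, with positive and negative parts $W_+$ and $W_-$.

**Theorem 3.2.** *Let $M=0$ and let $G$ be regular. For $\psi=\beta$,*
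$$
\underline w_n\to-\frac{\pi^2}{6}\int W_+h^2\rho^2,\qquad\bar w_n\to\frac{\pi^2}{6}\int W_-h^2\rho^2 .
$$
*For $\psi=\tau$, the interval $[\underline w_n,\bar w_n]$ converges to*
$$
\frac{\pi^2}{6}\,a_0'(Q)\,h(Q)\,\rho(Q)^2\cdot\big[\,p(Q)-2,\ p(Q)+1\,\big].
$$

The optimal length thus has exact order $k_n^{-2}$ unless $W\equiv0$ (for $\beta$) or $t_0=Q$ (for $\tau$). For a pair, $W\equiv0$ only if the two realizations coincide.

**Remark 3.1.** Suppose the listed units share a standard error and unit $0$ has the strictly largest estimate. Then $W>0$ on $(-1,1)$, so $\bar w_n\to0$. All the first-order uncertainty is in the lower confidence bound, which is the bound needed to certify the ranking. ∎

### 3.3 Precision Dependence

Let $\bar h=\int_{\mathcal S}h_s\,\nu(s)ds$, and define
$$
w_\beta=\pi\sum_{j=1}^r\int J_j\,a_0a_j\,h_{s_0}h_{s_j}\,\rho,\qquad
w_\tau=\pi a_0(Q)\rho(Q)\Big\{h_{s_0}(Q)+\frac{q_{s_0}(Q)}{\bar q(Q)}\,\bar h(Q)\Big\}.
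$$

**Theorem 3.3.** *Let $B,M>0$ and let $G$ be regular in $\mathcal G(B,M)$. If $\psi=\beta$, assume $s_j\ne s_0$ for $j=1,\dots,r$. Then*
$$
0<\liminf_n\bar w_n\le\limsup_n\bar w_n\le w_\psi,\qquad\lim_{M\to\infty}\liminf_n\bar w_n=w_\psi,
$$
*and the same holds for $-\underline w_n$. If $\psi=\beta$ and $G$ is precision independent, there is a finite $M_0$ such that $\bar w_n\to w_\beta$ and $\underline w_n\to-w_\beta$ for every $M\ge M_0$.*

The two terms in $w_\tau$ come from the unit's own conditional distribution and from the population cutoff $Q$. When independence is imposed, these two errors cancel to first order. When it is true but not imposed, they can add.

The dichotomy is specific to the target. On the same classes, the $F$-localization interval for a conditional mean at a fixed realization shrinks faster than every power of $1/k_n$, by Lemmas A.2(ii) and A.4(i).

## 4 Comparison to the Step-Down Procedure

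The step-down procedure applies to ratios of linear functionals, such as the threshold probability $\gamma_G=\int_{y_0}^1a_0q_{s_0}$ for a known $y_0\in(-1,1)$. To test a candidate value $v$, it estimates a fixed positive multiple of
$$
L_v(\tilde G)=\int(\mathbb 1\{\theta>y_0\}-v)\,a_0\,\tilde q_{s_0}
$$
by a sample mean $\hat L_v$. The multiple does not affect the test, so I ignore it. The value $v$ is rejected only if $|\hat L_v|$ exceeds the worst-case bias plus a nonnegative multiple of the standard error.

Following Donoho (1994), PZ builds $\hat L_v$ from the concave modulus
$$
\omega_v(\delta)=\sup\Big\{L_v(G_1)-L_v(G_2):\ G_1,G_2\in\mathcal G(B,M),\ \iint_{\mathbb R\times\mathcal S}\frac{(f_{G_1}-f_{G_2})^2}{f_H}\le\frac{\delta^2}{n}\Big\}.
$$
The pilot $H\in\mathcal G(B,M)$ is independent of the sample. The tuning value $\delta$ may depend on $v$ and $H$, and lies in a fixed interval $[\underline\delta,\bar\delta]\subset(0,\infty)$. Suppose, as in PZ's Assumption D.2, that the modulus is attained with a binding constraint. By PZ's Lemmas C.2 and C.3, $\hat L_v$ then has worst-case bias $\frac12\{\omega_v(\delta)-\delta\omega_v'(\delta)\}$ and has variance $\omega_v'(\delta)^2$ under $H$.

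**Proposition 4.1.** *Let $B>0$ and $M\ge0$, and let $G$ be regular and precision independent.*

*(i) The endpoints of $k_n(\widehat{CS}^{floc}-\gamma_G)$ converge in probability to $\pm\pi a_0(y_0)\rho(y_0)h(y_0)$.*

*(ii) With the statistics above and any nonnegative critical values, the step-down set contains $\gamma_G+x/k_n$ with probability tending to one whenever $|x|<\pi a_0(y_0)\rho(y_0)(C-c)/4$.*

The interval spanned by the step-down set is therefore asymptotically longer by a factor of at least
$$
\frac{(C-c)^2}{4\,(q(y_0)-c)\,(C-q(y_0))}.
$$
This factor exceeds one unless $q(y_0)=(c+C)/2$, and it grows without bound in $C$. For uniform effects with $c=0.1$ and $C=5$, it is about $3.3$.

The loss comes from maximizing bias over the entire class, so better critical values cannot remove it. The affine intervals of Ignatiadis and Wager (2022) localize the class first and are not covered by (ii).

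## 5 Conclusion

For the rank probabilities studied here, smoothness in the standard error is no substitute for precision independence. At regular distributions and nondegenerate realizations, any fixed positive allowance for dependence moves the optimal length from order $k_n^{-2}$ to order $k_n^{-1}$. In both cases $F$-localization attains the optimum.

These are first-order results at fixed realizations. Because $k_n$ grows very slowly, they are not finite-sample approximations, and they do not conflict with PZ's empirical findings for conditional means. A closed form for the endpoints at every finite $M>0$ remains open.

## Appendix A: Perturbations That the Data Cannot Detect

Throughout, $K$ is a generic constant, $T_j$ is the $j$th Chebyshev polynomial, and $\xi$ is uniform on $[-1,1]$. A sequence indexed by $k$ is **negligible** if it is eventually smaller than every power of $1/k$.

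### A.1 A Periodic Comparison Inequality

For $b^-,b^+>0$, put $h=b^-b^+/(b^-+b^+)$ and $p=b^-/(b^-+b^+)$. These agree with Section 3 when $b^-=q-c$ and $b^+=C-q$.

Let $Y^*$ be the $2\pi$-periodic, mean-zero $C^1$ function whose second derivative equals $b^+$ on an arc of length $2\pi p$ and $-b^-$ elsewhere. Direct integration gives two facts. At a uniformly distributed point, $Y^{*\prime}$ has the law of $\pi h\xi$. The range of $Y^*$ is $\frac{\pi^2h}{6}[p-2,p+1]$.

**Lemma A.1.** *Let $Y$ be $2\pi$-periodic, with a Lipschitz derivative and $-b^-\le Y''\le b^+$. Suppose its Fourier coefficients of order less than $N$ vanish. Then $N^2Y$ takes values in the range of $Y^*$, and $N|Y'|\le\pi h$. For every convex $\Phi$, the mean of $\Phi(NY')$ is at most $\mathbb E\Phi(\pi h\xi)$.*

*Proof.* Put $Y_N^*(x)=N^{-2}Y^*(Nx)$. For $0\le\lambda<1$ and any shift $y$, let $Z=Y_N^*(\cdot+y)-\lambda Y$. The derivative $Z'$ is strictly monotone on each of $2N$ arcs covering the circle, so it has at most $2N$ zeros.

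The function $Z$ has at least $2N$ sign changes. Otherwise a trigonometric polynomial of degree less than $N$ would share its signs, contradicting orthogonality. Rolle's theorem now places all the zeros of $Z'$ strictly between zeros of $Z$.

Hence $\lambda(Y(x),Y'(x))$ never lies on the closed curve traced by $(Y_N^*,Y_N^{*\prime})$. That curve encloses the origin. By continuity in $\lambda$, the point $(Y(x),Y'(x))$ lies on or inside it. This gives both pointwise bounds.

For the last claim, put $D=\pi h/N$, so that the oscillation of $Y$ is at most $D^2/(2h)$. If $Y'=y$ at both ends of an interval $I$, the slope bounds put $|Y'-y|$ under a triangle of height $h|I|$ whenever $Y'-y$ has constant sign on $I$.

Take a component $I$ of $\{Y'>0\}$, and let $g(y)=\int_I(Y'-y)_+$ for $y\ge0$. The triangle bound gives $g\le h(g')^2/2$, and the oscillation bound gives $g(0)\le D^2/(2h)$. Integrating,
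$$
g(y)\le\Big(\sqrt{g(0)}-\frac{y}{\sqrt{2h}}\Big)_+^2\le g(0)\Big(1-\frac yD\Big)_+^2 .
$$
Also $g(0)\le\min\{h|I|^2/2,\ D^2/(2h)\}\le D|I|/2$. The same bounds hold on components of $\{Y'<0\}$.

Summing over components, $|Y'|$ has mean at most $D/2$. Since $Y'$ has mean zero, its positive and negative parts each have mean at most $D/4$. So the mean of $(\pm Y'-y)_+$ is at most $(D-y)_+^2/(4D)=\mathbb E(D\xi-y)_+$. Every convex function is an affine function plus a nonnegative mixture of these hinge functions. ∎

### A.2 Invisible Perturbations

Call a uniformly bounded sequence $u=u^{(k)}$ of functions on $\Theta$ **invisible** if $\int u=0$ and $\max_{j\le k}|\int T_ju|$ is negligible. Write
$$
U(\theta)=\int_{-1}^\theta u,\qquad V(\theta)=\int_{-1}^\theta U .
$$
The next lemma holds for every such sequence, and therefore uniformly over any family with common bounds.

**Lemma A.2.** *Let $u$ be invisible.*

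*(i) Up to negligible terms, $\|U\|_\infty\le K\|u\|_\infty/k$ and $\|V\|_\infty\le K\|u\|_\infty/k^2$.*

*(ii) If $\phi$ is $C^\infty$, then $\int\phi u$ is negligible. If $\phi$ is continuous, then $\int\phi u\to0$ and $\sup_y|\int_{-1}^y\phi V|=o(k^{-2})$.*

*(iii) Suppose $-b^-\le u\le b^+$ for positive continuous functions $b^\pm$, and define $h$ and $p$ pointwise. If $y_k\to y\in(-1,1)$, then $\limsup k|U(y_k)|\le\pi h(y)\rho(y)$, and all limit points of $k^2V(y_k)$ lie in $\frac{\pi^2}{6}h(y)\rho(y)^2[p(y)-2,\,p(y)+1]$. If $\Phi\ge0$ is continuous, and convex in its second argument, then*
$$
\limsup\int\Phi(\theta,kU(\theta))\,d\theta\le\int\mathbb E\,\Phi\big(\theta,\pi h(\theta)\rho(\theta)\xi\big)\,d\theta .
$$

*Proof.* Substitute $\theta=-\cos x$. Let $Y$ be the periodic mean-zero function with $Y''(x)=u(-\cos x)|\sin x|$. It is even, and its Fourier coefficients of order at most $k$ are negligible. On $[0,\pi]$,
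$$
U=Y'(x),\qquad V=Y(x)\sin x-\int_0^xY(z)\cos z\,dz .
$$
Removing the negligible coefficients and applying Lemma A.1 gives (i), together with the same bounds for $Y'$ and $Y$.

The Chebyshev coefficients of a $C^\infty$ function decay faster than every power. This gives the first claim in (ii), and the second follows by uniform approximation.

The bounded sequence $k^2Y$ tends weakly to zero, because each of its Fourier coefficients does. Its indefinite integrals against a fixed continuous function are uniformly Lipschitz, so they tend to zero uniformly. Thus $V=\rho Y+o(k^{-2})$ uniformly, and the last claim in (ii) follows.

For (iii), fix $\varepsilon>0$ and an arc $I\subset[0,\pi]$ of length $2\pi/R$, where $R$ is an even integer. Let $0\le\chi\le1$ be smooth, supported inside $I$, and equal to one on a central fraction $1-\varepsilon$ of $I$. Let $\tilde Y$ be the $2\pi/R$-periodic extension of $\chi Y$.

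The Fourier coefficients of $\chi$ decay rapidly. By convolution, those of $\chi Y$, and hence those of $\tilde Y$, are negligible at orders below $N=\lfloor(1-\varepsilon)k\rfloor$. On $I$ we have $\tilde Y''=\chi Y''+O(1/k)$. After a negligible correction, Lemma A.1 therefore applies to $\tilde Y$, with bounds $\max_I(b^\pm\rho)+o(1)$.

For the pointwise claims, center $I$ at $\arccos(-y)$. For the integral claim, partition $[0,\pi]$ into such arcs and freeze the first argument of $\Phi$ on each. Means of functions of $\tilde Y'$ over $I$ equal their means over the circle, and $\tilde Y'=U$ where $\chi=1$. Since $kU$ is bounded, the remaining parts of the arcs contribute $O(\varepsilon)$.

Let $k\to\infty$, then $\varepsilon\to0$, then $R\to\infty$. Multiplying both bounds by $\rho$ multiplies $h$ by $\rho$ and leaves $p$ unchanged, which gives the stated constants. ∎

### A.3 Constructing Alternatives

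Let $Y$ be a fixed $2\pi$-periodic, mean-zero function with a Lipschitz derivative. Let $\chi\in C_c^\infty(-1,1)$ satisfy $0\le\chi\le1$, and put $N=\lceil(1+\varepsilon)k\rceil$. A **wave with profile** $Y$ is the perturbation $u=V''$, where
$$
V(\theta)=N^{-2}\chi(\theta)\rho(\theta)^2\,Y(z),\qquad z=N\arccos(-\theta)+z_0 .
$$
The phase $z_0$ may depend on $k$. Differentiating,
$$
U=N^{-1}\chi\rho\,Y'(z)+O(k^{-2}),\qquad u=\chi\,Y''(z)+O(k^{-1}).\tag{2}
$$

Say that $q+u$ **has a margin** if, for some fixed $\eta>0$ and all large $k$, it lies in $[c+\eta,C-\eta]$ and its Hölder seminorm is at most $(1-\eta)M$ for every $\theta$. Say that $\tilde G$ **matches $G$ to order $k$** if $\int\theta^j(\tilde q_s-q_s)=0$ for all $j\le k$ and all $s$.

**Lemma A.3.** *(i) Every wave is invisible.*

*(ii) Suppose $q+u$ has a margin. Suppose also that the functions $s\mapsto\int T_ju_s$ are negligible, uniformly in $j\le k$, in both the sup norm and $[\cdot]_B$. Then a negligible change to $u$ yields $\tilde G\in\mathcal G(B,M)$ matching $G$ to order $k$.*

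*Proof.* (i) We have $\int T_ju=\int T_j''V$. In the variable $x$, $T_j''$ is a trigonometric polynomial of degree at most $k$ with coefficients $O(k^4)$. The rest of the integrand is a fixed smooth periodic function times $N^{-2}Y(Nx+z_0)$. The latter has spectrum in the nonzero multiples of $N$, so the product has negligible coefficients up to order $k$.

(ii) Subtract from each $u_s$ its $L^2(\Theta)$ projection on polynomials of degree at most $k$. The projection kernel is a polynomial bounded by $(k+1)^2$, so its Chebyshev coefficients are $O(k^2)$. The projection is therefore negligible in both norms, uniformly in $\theta$, and the margin absorbs it. ∎

In particular, the moment condition in (ii) holds for any finite sum of waves multiplied by fixed smooth functions of $s$.

### A.4 The Number of Moments Revealed by the Data

Put $\iota_n=(\log\log n)^{-1/2}$ and $k_n^-=\lfloor(1-\iota_n)k_n\rfloor$.

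**Lemma A.4.** *The following hold uniformly over $G,\tilde G,H\in\mathcal G(B,M)$, with $u_s=\tilde q_s-q_s$.*

*(i) Let $k=k_n^-$. For large $n$, if $\|F_{\tilde G}-F_G\|_\infty\le2\sqrt{\log n/n}$, then $\sup_s\max_{j\le k}|\int T_ju_s|\le e^{-k}$.*

*(ii) Fix $\varepsilon>0$. If $\tilde G$ matches $G$ to an order of at least $(1+\varepsilon)k_n$, then $\iint(f_{\tilde G}-f_G)^2/f_H=o(1/n)$. In particular, the total variation distance between the two laws of the sample tends to zero.*

*Proof.* (i) Let $P_j(t,s)=\mathbb E\,T_j(t+\mathrm isZ)$, with $Z$ standard normal. Rotation invariance of the complex normal law gives $\mathbb E[P_j(\hat\theta,\sigma)\mid\theta,\sigma]=T_j(\theta)$. Put $R=1+\bar s\sqrt{2\log n}$, so that $P(|\hat\theta|>R)\le2/n$ and, for large $n$, $k\le R^2$.

The bound $|T_j(w)|\le(1+2|w|)^j$ gives $\mathbb EP_j(\hat\theta,\sigma)^2\le(KR)^{2k}$. It also gives $|P_j|\le(KR)^k$ for complex arguments with $|t|\le R+1$ and $|s|\le\bar s+1$. By Cauchy's estimates, the latter bound holds for $\partial_tP_j$, $\partial_sP_j$ and $\partial_t\partial_sP_j$ on $[-R,R]\times\mathcal S$.

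Let $I\subset\mathcal S$ be an interval. Integrate $P_j$ against $f_{\tilde G}-f_G$ by parts on $[-R,R]\times I$, and use Cauchy–Schwarz where $|t|>R$. This yields
$$
\Big|\int_I\Big(\int T_ju_s\Big)\nu(s)\,ds\Big|\le(KR)^{k+2}n^{-1/2}\le n^{-\iota_n/3}.
$$
The last step holds because the middle term has logarithm $-\frac12\iota_n\log n+O(k_n)$, and $k_n=\iota_n^2\log n$.

The function $s\mapsto\int T_ju_s$ is Hölder of order $\min(B,1)$, with constant at most $4M$. Taking $|I|=n^{-\iota_n/6}$ bounds it everywhere by $Kn^{-\min(B,1)\iota_n/6}$, which is eventually below $e^{-k}$.

(ii) Integrating over the half of $\Theta$ on which $t\theta\ge0$ shows that $f_H(t,s)\ge c\,e^{-1/(2\underline s^2)}\varphi_s(t)\nu(s)$. Moreover,
$$
\int_{\mathbb R}\frac{(\varphi_s*u_s)^2}{\varphi_s}=\sum_{j\ge0}\frac{(\int\theta^ju_s)^2}{s^{2j}j!}\le4\sum_{j>(1+\varepsilon)k_n}\frac{\underline s^{-2j}}{j!}=n^{-1-\varepsilon+o(1)}.
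$$
This proves the first claim. For the second, take $H=G$. The $\chi^2$ divergence between the sample laws is then $(1+o(1/n))^n-1\to0$. ∎

## Appendix B: Proofs of Results from the Main Text

Unless stated otherwise, $k=k_n^-$, so that $k/k_n\to1$. Let $\mathcal N_k$ be the set of $\tilde G\in\mathcal G(B,M)$ satisfying the conclusion of Lemma A.4(i). The sequences in Theorem 3.1 are
$$
\underline w_n=k^\kappa\inf_{\tilde G\in\mathcal N_k}(\psi_{\tilde G}-\psi_G),\qquad\bar w_n=k^\kappa\sup_{\tilde G\in\mathcal N_k}(\psi_{\tilde G}-\psi_G).
$$
Write $\bar U=\int_{\mathcal S}U_s\,\nu(s)ds$. Let $\bar F$ be the distribution function of $\bar q$, and let $\tilde Q$ be the $2/3$ quantile under $\tilde G$.

### B.1 Expansions

**Lemma B.1.** *Let $G$ be regular. Uniformly over $\tilde G\in\mathcal N_k$, we have $\tilde Q-Q=O(1/k)$ and*
$$
\beta_{\tilde G}-\beta_G=-\sum_j\int J_ja_0a_j\,U_{s_0}u_{s_j}+O(k^{-2}),\tag{3}
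$$
$$
\tau_{\tilde G}-\tau_G=a_0(Q)\Big\{\frac{q_{s_0}(Q)}{\bar q(Q)}\,\bar U(\tilde Q)-U_{s_0}(\tilde Q)\Big\}+O(k^{-2}).\tag{4}
$$
*If $M=0$, put $\Lambda(y)=V(y)+\int_Q^y(\bar F-2/3)$. Then $\Lambda$ is minimized at $\tilde Q$, and*
$$
\beta_{\tilde G}-\beta_G=-\frac12\int WU^2+o(k^{-2}),\tag{5}
$$
$$
\tau_{\tilde G}-\tau_G=a_0'(Q)\,\Lambda(\tilde Q)+o(k^{-2}),\qquad V(\tilde Q)\le\Lambda(\tilde Q)\le V(Q).\tag{6}
$$

*Proof.* By Lemma A.2(ii), the normalizing constants of the $a_i$ change negligibly, so I hold the $a_i$ fixed. Then $A_i$ changes by
$$
\Delta_i(\theta)=\int_{-1}^\theta a_iu_{s_i}=a_iU_{s_i}-a_i'V_{s_i}+o(k^{-2}),\tag{7}
$$
uniformly in $\theta$, by two integrations by parts.

*Rank in a list.* Let $J_{jl}=(\partial_j\partial_l\Pi)(A_1,\dots,A_r)$, and expand the polynomial $\Pi$ to second order. Each term that is linear in $u$ integrates some $u_{s_i}$ against a smooth function, so it is negligible. What remains is
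$$
\sum_j\int a_0J_j\,u_{s_0}\Delta_j+\frac12\sum_{j,l}\int a_0(q_{s_0}+u_{s_0})J_{jl}\,\Delta_j\Delta_l+O(k^{-3}).\tag{8}
$$
Substituting (7) and integrating by parts once gives (3), since $U_s(\pm1)=0$.

Now let $M=0$. For smooth $\phi$, integration by parts gives
$$
\int\phi\,uU=-\frac12\int\phi'U^2,\qquad\int\phi\,uV=-\int\phi U^2+O(k^{-3}),\qquad\int\phi\,uU^2=O(k^{-3}).
$$
Up to $o(k^{-2})$, the first sum in (8) is therefore
$$
\sum_j\int\Big\{-\frac12(a_0a_jJ_j)'+a_0a_j'J_j\Big\}U^2=-\frac12\int WU^2-\frac12\sum_j\int a_0a_jJ_j'\,U^2 .
$$
Since $J_j'=\sum_lJ_{jl}a_lq$, the second sum in (8) cancels the last term up to $O(k^{-3})$. This proves (5).

*Rank in the population.* The new quantile satisfies $\int_Q^{\tilde Q}\bar q=-\bar U(\tilde Q)$, so $\tilde Q-Q=O(1/k)$. Up to negligible terms,
$$
\tau_{\tilde G}-\tau_G=-\int_Q^{\tilde Q}a_0q_{s_0}-\Delta_0(\tilde Q).
$$
This gives (4). If $M=0$, then (7) and the quantile equation turn the right side into
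$$
\int_Q^{\tilde Q}\{a_0(\tilde Q)-a_0\}\,q+a_0'(Q)V(\tilde Q)+o(k^{-2})=a_0'(Q)\Big\{\frac12q(Q)(\tilde Q-Q)^2+V(\tilde Q)\Big\}+o(k^{-2}).
$$
The term in braces is $\Lambda(\tilde Q)+O(k^{-3})$. Finally, $\Lambda'=\bar F+U-2/3$ is increasing and vanishes at $\tilde Q$. The inequalities in (6) follow from $\Lambda\ge V$ and $\Lambda(Q)=V(Q)$. ∎

### B.2 Proof of Theorem 3.1

Lemmas A.2(i) and B.1 show that $\underline w_n$ and $\bar w_n$ are bounded. The main task is to replace an arbitrary $\tilde G\in\mathcal N_k$ by a distribution that has nearly the same value of $\psi$ but matches $G$ beyond order $k_n$. I do this by compressing the perturbation slightly.

*Step 1: Compression.* Fix a small $\varepsilon>0$, and let $u=\tilde q-q$. For $\lambda\in(1-\varepsilon,1)$ and a fixed smooth probability density $e$ supported in the interior of $\mathcal S$, define
$$
\ell(\theta)=Q+\lambda(\theta-Q),\qquad(Sv)(s)=\int_{\mathcal S}v(\lambda s+(1-\lambda)y)\,e(y)\,dy .
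$$
The operator $S$ preserves pointwise bounds and does not increase $[\cdot]_B$. For fixed $\lambda$, it also maps bounded functions boundedly into $C^{l+1}(\mathcal S)$.

Set $u^*(\ell(\theta))=(1-\varepsilon)Su(\theta)$, with $u^*=0$ off $\ell(\Theta)$. Then
$$
(q+u^*)(\ell(\theta))=(1-\varepsilon)S\tilde q(\theta)+\varepsilon\,q(\ell(\theta))+(1-\varepsilon)\{q(\ell(\theta))-Sq(\theta)\}.
$$
By regularity, the first two terms together have a margin proportional to $\varepsilon$. The third tends to zero in the sup norm and in $[\cdot]_B$ as $\lambda\to1$, uniformly in $\theta$. Fix $\lambda$, independently of $k$ and $\tilde G$, so that $q+u^*$ has a margin and $\|Su-u\|_\infty\le\varepsilon$.

*Step 2: Compression hides more moments.* Write $T_j(\ell(\cos x))=\cos(j\vartheta(x))$, where $\vartheta(x)=\arccos\ell(\cos x)$. This function is smooth and periodic, because $\ell(\Theta)\subset(-1,1)$. By concavity of $\rho$, with $\theta=\cos x$,
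$$
|\vartheta'(x)|=\frac{\lambda\rho(\theta)}{\rho(\ell(\theta))}\le\frac{\lambda}{\lambda+(1-\lambda)\rho(Q)}=:\mu<1 .
$$
Choose $\eta>0$ with $(1+\eta)\mu<1$. For $j\le(1+\eta)k$ and $i>k$, the phases $ix\pm j\vartheta(x)$ have first derivative at least $\{1-(1+\eta)\mu\}i$ and higher derivatives $O(i)$. Repeated integration by parts shows that the $i$th Chebyshev coefficient of $T_j\circ\ell$ decays faster than every power of $i$, uniformly in such $j$. The coefficients with $i\le k$ are bounded by $2$.

Hence $\int(T_j\circ\ell)\,u_s$ is negligible, uniformly in $s$ and $j\le(1+\eta)k$. Applying $(1-\varepsilon)\lambda S$ to this function of $s$ gives $\int T_ju_s^*$, which is therefore negligible in $[\cdot]_B$ as well. Lemma A.3(ii) turns $q+u^*$ into some $G^*\in\mathcal G(B,M)$ matching $G$ to order $\lfloor(1+\eta)k\rfloor$.

*Step 3: Compression barely changes the target.* In this step, implied constants do not depend on $\varepsilon$, and $k$ is large. Applying Lemma A.2(i) to $Su-u$ gives, uniformly,
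$$
u^*\circ\ell=u+O(\varepsilon),\qquad U^*\circ\ell=U+O(\varepsilon/k),\qquad V^*\circ\ell=V+O(\varepsilon/k^2).
$$
Also $U^*=0$ off $\ell(\Theta)$. A change of variables in (3) or (5) yields $|\beta_{G^*}-\beta_{\tilde G}|\le K\varepsilon k^{-\kappa}$.

For $\tau$, both quantiles lie in a window $|\theta-Q|\le K/k$, on which $|\ell(\theta)-\theta|\le K\varepsilon/k$. On this window, $U^*=U+O(\varepsilon/k)$ and $V^*=V+O(\varepsilon/k^2)$. Densities are at least $c$, so the two quantiles differ by $O(\varepsilon/k)$. Now (4) or (6) gives $|\tau_{G^*}-\tau_{\tilde G}|\le K\varepsilon k^{-\kappa}$.

*Step 4: Conclusion.* Apply Steps 1–3 to members of $\mathcal N_k$ that nearly attain $\underline w_n$ and $\bar w_n$. Every mixture of the two resulting distributions matches $G$ to order $\lfloor(1+\eta)k\rfloor$. By continuity, the values of $k_n^\kappa(\psi-\psi_G)$ along these mixtures cover $[\underline w_n+K\varepsilon,\ \bar w_n-K\varepsilon]$.

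By Lemma A.4(ii), the sample laws of these mixtures are uniformly within $o(1)$ of that of $G$ in total variation. Honesty at the mixtures gives (i), since $\varepsilon$ is arbitrary.

The coverage of $\widehat{CS}^{floc}$ tends to one uniformly. So, under $G$, it contains both extreme values of $\psi_{G^*}$ with probability tending to one. Conversely, when $G$ satisfies (1), Lemma A.4(i) places every distribution satisfying (1) in $\mathcal N_k$. This proves (ii). ∎

### B.3 Proof of Theorem 3.2

Here and in B.4, profiles $Y^*$ use the local bounds $b^-=q-c$ and $b^+=C-q$. I also use the standard averaging fact that, for bounded periodic $g$ and integrable $\phi$, the integral $\int\phi\,g(z)$ converges to $\int\phi$ times the mean of $g$.

*Rank in a list.* Lemma A.2(iii) with $\Phi(\theta,y)=W_\pm(\theta)y^2$ gives
$$
\limsup k^2\int W_\pm U^2\le\frac{\pi^2}{3}\int W_\pm h^2\rho^2 .
$$
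With (5), this bounds both endpoints.

To attain the lower endpoint, cover $\{W>0\}$, up to a set of small measure, by finitely many short disjoint intervals inside it. On each, place a wave with profile $(1-\varepsilon)Y^*$, computed at the midpoint. If the intervals are short enough, (2) shows that the sum has a margin. By Lemma A.3 it gives a member of $\mathcal N_k$.

The mean of $(Y^{*\prime})^2$ is $\pi^2h^2/3$. So the limit of $k^2\int WU^2$ approaches the bound above as $\varepsilon\to0$, the intervals shrink, and the cutoffs approach indicators. Using $\{W<0\}$ gives the upper endpoint.

*Rank in the population.* The outer bounds follow from (6) and Lemma A.2(iii). To attain them, use one wave with profile $(1-\varepsilon)Y^*$, supported near $Q$, with $\chi=1$ around $Q$. Choose the phase so that $Y^*$ is at its maximum, or its minimum, when $\theta=Q$.

Then $U(Q)=O(k^{-2})$, so $\tilde Q-Q=O(k^{-2})$ and $\Lambda(\tilde Q)=V(Q)+o(k^{-2})$. As $\varepsilon\to0$, the limit of $k^2V(Q)$ approaches $\rho(Q)^2$ times the chosen endpoint of the range of $Y^*$. ∎

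### B.4 Proof of Theorem 3.3

*Upper bounds.* For $\tau$, apply Lemma A.2(iii) to each $U_s(\tilde Q)$ in (4), and use the reverse Fatou lemma for $\bar U$.

For $\beta$, fix $j$. Let $b^\pm$ be the local bounds at $s_j$, and put $D=\pi h_{s_0}\rho$ and $y=D(b^+-b^-)/(b^++b^-)$. For either sign,
$$
(\pm kU_{s_0}-y)\,u_{s_j}\le b^+(\pm kU_{s_0}-y)_++b^-(\pm kU_{s_0}-y)_- .
$$
Multiply by $J_ja_0a_j\ge0$ and integrate. The term containing $y\,u_{s_j}$ tends to zero by Lemma A.2(ii). The right side is convex in $kU_{s_0}$, and
$$
\mathbb E\{b^+(D\xi-y)_++b^-(D\xi-y)_-\}=\frac{b^+(D-y)^2+b^-(D+y)^2}{4D}=D\,h_{s_j}.\tag{9}
$$
Lemma A.2(iii) and (3) now give the bound $w_\beta$.

*Lower bounds for $\beta$.* Partition $\Theta$ into short intervals. On each, give precision $s_0$ its local profile $Y_0^*$. Give each distinct rival precision $s_j$ the translate $Y_j^*$ of its local profile whose second derivative is positive on the arc where $-Y_0^{*\prime}$ is largest. This is the equality case in (9), so the mean of $-Y_0^{*\prime}Y_j^{*\prime\prime}$ is $\pi h_{s_0}h_{s_j}$.

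Use a common phase. For each distinct precision $s_i$, let $u^i$ be the sum of its waves over the intervals. For $0<\eta<1$, set
$$
u_s=\eta\sum_ie_i(s)\,u^i,\tag{10}
$$
where the $e_i$ are smooth bumps with values in $[0,1]$, short disjoint supports, and $e_i(s_i)=1$. Whenever $q+u$ has a margin, Lemma A.3 gives a member of $\mathcal N_k$. By (2) and (3), $k(\beta_{\tilde G}-\beta_G)$ then has a positive limit. That limit approaches $\eta^2w_\beta$ as the construction is refined.

For any given $M>0$, a small $\eta$ provides a margin, so $\liminf\bar w_n>0$. For any $\eta<1$, short enough intervals and supports keep $q+u$ strictly inside $(c,C)$. The Hölder seminorm of (10) is bounded in $k$, so there is a margin for all large $M$. This gives the limit as $M\to\infty$.

If $G$ is precision independent, the local bounds do not depend on $s$, and the supports of the $e_i$ need not shrink. One finite $M_0$ then works for every $\eta<1$ and every refinement. Replacing $-Y_0^{*\prime}$ by $Y_0^{*\prime}$ handles $\underline w_n$.

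*Lower bounds for $\tau$.* Use (10) again, now with bumps whose sum equals one on most of $\mathcal S$, and with $e_0(s_0)=1$. Let $u^i$ be a single wave supported near $Q$, with $\chi=1$ around $Q$. Its profile is $Y^*$, computed at $Q$ and at a point in the support of $e_i$.

Given $y_k\to Q$, choose phases so that at $\theta=y_k$ the derivative $Y^{*\prime}$ is minimal for $i=0$ and maximal for all other $i$. Then $kU_{s_0}(y_k)$ and $k\bar U(y_k)$ have limits $\ell_0$ and $\bar\ell$, which do not depend on the sequence $y_k$. As the construction is refined, these approach $-\eta\pi\rho(Q)h_{s_0}(Q)$ and $\eta\pi\rho(Q)\bar h(Q)$.

Take $y_k=Q-\bar\ell/(k\bar q(Q))$. Then $\bar F(y_k)+\bar U(y_k)=2/3+o(1/k)$, so $\tilde Q=y_k+o(1/k)$. By (4), the limit of $k(\tau_{\tilde G}-\tau_G)$ is $\eta$ times a number that can be made arbitrarily close to $w_\tau$. The margin arguments are the same as for $\beta$. Exchanging maxima and minima handles $\underline w_n$. ∎

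### B.5 Proof of Proposition 4.1

Suppose two members of the class have an invisible difference $u$. By (7), their values of $L_v$ differ by
$$
-a_0(y_0)U_{s_0}(y_0)+O(k^{-2}),\tag{11}
$$
uniformly in $v\in[0,1]$. The same expansion holds for $\gamma_{\tilde G}-\gamma_G$.

Let $G'$ be any regular, precision-independent distribution. Put $w(G')=\pi a_0(y_0)\rho(y_0)h^{G'}(y_0)$, keeping $a_0$ fixed. For any $\varepsilon>0$, place a single wave at $y_0$, not depending on $s$, with order a fixed multiple of $k_n$ slightly above one. Lemmas A.3 and A.4(ii) give distributions $G'_\pm$ with
$$
\iint\frac{(f_{G'_\pm}-f_{G'})^2}{f_H}=o(1/n),\qquad\pm k\{L_v(G'_\pm)-L_v(G')\}\ge w(G')-\varepsilon .\tag{12}
$$
Part (i) follows as in Step 4 of B.2. The outer bound comes from (11) and Lemma A.2(iii), and the inner bound from (12) with $G'=G$.

For (ii), condition on the pilot. All bounds below are uniform in $H$, $v\in[0,1]$ and $\delta$. Put $w^*=\pi a_0(y_0)\rho(y_0)(C-c)/4$. Choose a regular, precision-independent $G^0$ with density $(c+C)/2$ at $y_0$, so that $w(G^0)=w^*$.

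*Step 1: The modulus.* By Cauchy–Schwarz, any pair admissible in $\omega_v(\delta)$ has $\|F_{G_1}-F_{G_2}\|_\infty\le\delta/\sqrt n$. Its difference is invisible by Lemma A.4(i). Lemma A.2(iii) with $b^\pm=C-c$, together with (11), gives $k\omega_v(\delta)\le2w^*+o(1)$. The pair $G^0_\pm$ gives the reverse inequality.

Thus $k\omega_v(\delta)\to2w^*$ uniformly on $[\underline\delta/2,\bar\delta]$. By concavity,
$$
0\le\omega_v'(\delta)\le\frac{2\{\omega_v(\delta)-\omega_v(\delta/2)\}}{\delta}=o(1/k).
$$
The worst-case bias is therefore $(w^*+o(1))/k$. Since $f_G\le(C/c)f_H$, the standard deviation of $\hat L_v$ under $G$ is $o(1/k)$.

*Step 2: The actual bias.* Let $G^\lambda=(1-\lambda)G^0+\lambda G$. Because $h$ is a quadratic in $q$ with its maximum at $(c+C)/2$, we have $w^*-w(G^\lambda)\le K\lambda^2$.

By (12) and Cauchy–Schwarz, moving from $G^\lambda$ to $G^\lambda_\pm$ changes the mean of $\hat L_v$ by $o(1/k)$. It changes $L_v$ by nearly $w(G^\lambda)/k$ in either direction. The bias at both $G^\lambda_\pm$ is bounded in absolute value by the worst-case bias, so
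$$
\limsup k\,|\mathrm{bias}(G^\lambda)|\le w^*-w(G^\lambda)\le K\lambda^2 .
$$
Bias is affine in the distribution, so $\lambda\,\mathrm{bias}(G)=\mathrm{bias}(G^\lambda)-(1-\lambda)\,\mathrm{bias}(G^0)$. Hence $\limsup k|\mathrm{bias}(G)|\le K\lambda$ for every $\lambda\in(0,1]$, and $\mathrm{bias}(G)=o(1/k)$.

*Step 3: Conclusion.* For $v=\gamma_G+x/k_n$ we have $L_v(G)=-x/k_n$, and so $k_n\hat L_v\to-x$ in probability. If $|x|<w^*$, then with probability tending to one $|\hat L_v|$ is smaller than the worst-case bias. On that event, no iteration of the procedure rejects $v$. ∎
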